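\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Y}{\mathcal Y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{Competition and coexistence of levels under learned precision in predictive coding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
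When a predictive-coding hierarchy learns its own precisions, how many levels can go on sharing a prediction error, and which ones? For an error on a single learned mode, one level is known to take everything, barring ties. We treat arbitrary errors that every level can correct, in linear networks of any depth and widths. The answer is governed by one number $\kappa$, which for invertible layers is the largest condition number of the map between two levels. Precision learning always converges to a coalition of levels that divide the error energy in proportion to their widths. If $\kappa<3+2\sqrt2$, the coalition is a single level for almost every initialisation. In every equal-width network with $\kappa>3+2\sqrt2$, an open set of errors can be stably split between two levels. The largest stable coalition possible at condition number $\kappa$ has between $\kappa-\sqrt{8\kappa}$ and $\kappa$ members. Balance lowers this capacity to $\Theta(\sqrt{\log\kappa})$ and forces lower levels to correct stronger modes. From uniform precisions in a balanced network, the levels that can retain a multi-mode error are exactly the vertices of the lower convex hull of the log-width profile. With equal widths, a new cue for a familiar multi-mode outcome therefore has three possible fates: it is learned at the bottom without interference, it stalls at the top, or it is split between the two and interferes.
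\end{abstract}

\section{Introduction}

Predictive coding trains a hierarchy with local signals. Activities first relax so as to spread an output error over the levels, and each level then learns from its own portion \citep{rao1999,whittington2017}. The portions are set by precisions, which in the free-energy account are themselves estimated from the errors \citep{friston2005,bogacz2017}. This closes a feedback loop: a level that receives much of the error is judged unreliable, and an unreliable level receives more of the error. Levels thus compete, and it is natural to ask: \emph{how many levels can keep a share of the same error, and which levels are they?}

Three lines of work approach this question. In the theory of predictive coding, equilibria at fixed precisions are well understood \citep{millidge2022}, and \citet{bindra2026} showed that a precision contrast confines plasticity to one level and can thereby protect old memories. They also solved the precision dynamics when the error is a common eigenvector of all layer kernels, finding a single winner unless there is a tie. For errors on several modes they reported that the initial leader won in all of 60 simulations. In inverse problems, the two-level iteration is a known rule for choosing a regularisation parameter \citep{reginska1996,bazan2008}. There it is used because it can reach a compromise between two terms. In sparse estimation, the same reweighting is used to eliminate terms \citep{gorodnitsky1997}. So the loop can produce either exclusion or coexistence. To our knowledge, no earlier result identifies which hierarchies allow coexistence or how many levels it can involve.

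We show that both are controlled by a single condition number $\kappa$. There are four main results.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Convergence to a coalition} (\cref{thm:limit}). Every orbit converges. The surviving levels hold energy in proportion to their widths, and stability reduces to one matrix inequality.
\item \textbf{A sharp threshold for sharing} (\cref{thm:threshold}). Below $\kappa=3+2\sqrt2$, precision learning is winner-take-all for every error and almost every start. Above it, every equal-width network has stably shared errors.
\item \textbf{Coexistence capacity} (\cref{thm:capacity,thm:balanced}). The largest stable coalition has $\kappa-O(\sqrt\kappa)$ levels in general networks and $\Theta(\sqrt{\log\kappa})$ levels in balanced networks.
\item \textbf{The identity of the survivors} (\cref{thm:hull,cor:fates}). In balanced networks started from uniform precisions, the widths alone determine which levels can survive. With equal widths no intermediate level can, and a stable split between bottom and top reintroduces interference.
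\end{enumerate}
\Cref{tab:summary} lists the scope of the results. All proofs are in the Supplementary Information (SI).

\begin{table}[!htbp]
\centering\footnotesize
\caption{Results and their scope. A0: linear network with reachable errors. A1: balanced network (\cref{sec:setting}).}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Scope & Kind of statement\\
\midrule
\Cref{thm:limit}, limits & A0 & global convergence; generic semistability\\
\Cref{thm:threshold}, threshold & A0; equal widths for the converse & exact constant\\
\Cref{thm:capacity}, capacity & A0 & asymptotically exact\\
\Cref{cor:nonlinear}, local minima & piecewise-affine layers & necessary condition away from kinks\\
\Cref{thm:balanced}, balanced capacity & A1 & exact order of growth\\
\Cref{thm:hull}, survivors & A1; uniform start & exact characterisation\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and coalitions}
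\label{sec:setting}

\paragraph{Network and inference}
We use the model of \citet{bindra2026}. The network is $f(x)=W_L\cdots W_1x$ with $L\ge2$ and $W_l\in\R^{n_l\times n_{l-1}}$. Put $W_{b:a}:=W_b\cdots W_a$, an empty product being the identity. The \emph{kernel} of level $l$ is $K_l:=W_{L:l+1}W_{L:l+1}\T$. An item $(x,y)$ has error $e:=y-f(x)$, which we take to be nonzero. With activities $u_0=x,u_1,\dots,u_L=y$ and precisions $\pi_l>0$, the free energy is
\begin{equation}\label{eq:F}
F=\tfrac12\sum_{l=1}^L\big(\pi_l\norm{\varepsilon_l}^2-n_l\log\pi_l\big),\qquad \varepsilon_l:=u_l-W_lu_{l-1}.
\end{equation}
We work with the variances $w_l:=1/\pi_l$. As the hidden activities vary, the errors range over all solutions of $\sum_lW_{L:l+1}\varepsilon_l=e$. Minimising $F$ under this constraint gives
\begin{equation}\label{eq:equil}
\varepsilon_l=w_lW_{L:l+1}\T\xi,\qquad \xi:=K_w^{-1}e,\qquad K_w:=\sum_lM_l,\qquad M_l:=w_lK_l .
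\end{equation}
Level $l$ thus corrects the part $M_l\xi$ of $e$. Its \emph{energy} is $E_l:=\pi_l\norm{\varepsilon_l}^2=\xi\T M_l\xi$, and its \emph{share} is $E_l/\sum_jE_j$.

\paragraph{Precision learning}
With the weights and the item held fixed, inference alternates with the update $\pi_l\leftarrow n_l/\norm{\varepsilon_l}^2$, which minimises $F$ over the precisions. One round is the map
\begin{equation}\label{eq:T}
T_l(w)=\frac{w_lE_l}{n_l}=\frac{w_l^2\,g_l(w)}{n_l},\qquad g_l(w):=\xi\T K_l\xi .
\end{equation}
We study the orbit $w^{(t+1)}=T(w^{(t)})$ of a strictly positive vector $w^{(0)}$. The map is homogeneous of degree zero, so only the ratios of the initial precisions matter.

\paragraph{Assumptions}
\begin{itemize}[leftmargin=2.2em,itemsep=0pt]
\item[A0] Reachability: $e$ lies in a subspace $\Y$ that every $K_l$ preserves and on which every $K_l$ is positive definite. Kernels and their inverses are henceforth restricted to $\Y$.
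\item[A1] Balance: $W_l=R_{l+1}S^{1/L}R_l\T$, where each $R_l$ has $k$ orthonormal columns, $R_1=V$, $R_{L+1}=U$, and $S=\diag(s_1,\dots,s_k)$ with $s_1>\dots>s_k>0$. The error lies in $\Y=\spn U$.
\end{itemize}
A0 holds for every error when $W_{L:2}$ has full row rank. A1 implies A0, with $K_l=S^{2(L-l)/L}$ in the basis $U$. We then write $e_i$ for the coordinates of $e$ in that basis, and say that $e$ \emph{touches} mode $i$ if $e_i\ne0$.

\paragraph{Condition number}
Define
\begin{equation}\label{eq:kappa}
\kappa^2:=\max_{l,j}\frac{\lambda_{\max}(K_j^{-1}K_l)}{\lambda_{\min}(K_j^{-1}K_l)}
=\max_{l,j}\ \max_{a,b\in\Y\setminus\{0\}}\frac{(a\T K_la)(b\T K_jb)}{(a\T K_ja)(b\T K_lb)} .
\end{equation}
This measures how far two levels can differ in which errors they find easy to correct. It is unchanged by rescaling any layer. For invertible layers and $\Y=\R^{n_L}$, it is the largest condition number of $W_{j:l+1}$ over $1\le l<j\le L$. Under A1, $\kappa=(s_1/s_k)^{(L-1)/L}$.

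\paragraph{Coalitions}
Under A0, \cref{eq:equil,eq:T} extend analytically to all nonzero $w\ge0$. A zero variance stands for a level of infinite precision, which carries no error. For $l,j$ in the support of $w$, define
\[
Q_{lj}:=\xi\T M_lK_w^{-1}M_j\xi,\qquad D:=\diag(E_l).
\]
The \emph{overlap matrix} $Q$ is a Gram matrix of the corrections $M_l\xi$, and $Q\one=D\one$.

\begin{definition}[Coalition and stability]
The \emph{coalition} of a fixed point of $T$ is its support $C$. The fixed point is \emph{stable} if $2Q-D\succ0$ and \emph{semistable} if $2Q-D\succeq0$. We apply the same words to its coalition.
\end{definition}

By \cref{eq:T}, $w$ is fixed exactly when $E_l=n_l$ on its support. Every single level forms a stable coalition, since then $Q=D$.

\section{Convergence and the threshold for sharing}

\subsection{Every orbit selects a coalition}

\begin{theorem}[Limits of precision learning]\label{thm:limit}
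Assume A0.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Convergence.) Every orbit converges to a fixed point. The share of a level $l$ in its coalition $C$ tends to $n_l/\sum_{j\in C}n_j$. The variances and shares of the other levels vanish doubly exponentially.
\item[(b)] (Persistence.) A stable fixed point attracts all nearby variances. If an orbit converges to a stable fixed point, then so does every orbit with sufficiently close initial variances, error and kernels, and the coalition is the same.
\item[(c)] (Generic limits.) For Lebesgue-almost every $w^{(0)}$, the limit is semistable.
\end{enumerate}
\end{theorem}

The stability condition asks the members of a coalition to do different jobs. If all the corrections $M_l\xi$ are parallel, as they are for a single-mode error, then $Q$ has rank one and no coalition of two or more levels is semistable. Several modes leave room for specialisation.

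\subsection{When one level takes everything}

\begin{theorem}[Threshold for sharing]\label{thm:threshold}
Assume A0, and let $\kappa_*:=3+2\sqrt2\approx5.83$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Exclusion.) If $\kappa<\kappa_*$, every semistable coalition is a single level. Hence, for every error and almost every $w^{(0)}$, the share of one level tends to $1$.
\item[(b)] (Coexistence.) Suppose that $\kappa>\kappa_*$, and that two levels attaining the maximum in \cref{eq:kappa} have equal widths. For a nonempty open set of pairs $(e,w^{(0)})$, these two levels form the limiting coalition, each with share $\tfrac12$.
\end{enumerate}
\end{theorem}

The threshold depends on neither depth nor dimension, and it decides the matter for each equal-width network with $\kappa\ne\kappa_*$. For a balanced four-level network it falls at $s_1/s_k\approx10.5$. Part (a) rests on the following inequality (SI \cref{lem:overlap}): apart from the eigenvalue $1$ carried by $\one$, every eigenvalue of $D^{-1}Q$ is at most $(\kappa-1)^2/(\kappa+1)^2$. This quantity equals $\tfrac12$ at $\kappa_*$. The kernels need not commute.

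\section{How many levels can coexist}

\subsection{General networks}

Let $N(\kappa)$ be the largest size of a stable coalition, over all depths, widths, weights and errors that satisfy A0 with condition number at most $\kappa$.

\begin{theorem}[Coexistence capacity]\label{thm:capacity}
For every $\kappa\ge1$,
\[
\kappa-\sqrt{8\kappa}<N(\kappa)\le\kappa .
\]
The upper bound also holds for semistable coalitions, and hence for the limit of almost every orbit.
\end{theorem}

However deep or wide the network, precision learning therefore generically silences all but at most $\kappa$ levels. Each member of a coalition needs a direction in which it outweighs all the other members together (SI \cref{lem:majority}), and $\kappa$ limits how many levels can have one. The networks that give the lower bound have equal widths and keep all their levels active at uniform precisions.

The matrix $2Q-D$ is also twice the Hessian of the equilibrated free energy in the log-variances. The bounds are thus properties of $F$ itself, and they extend beyond linear networks.

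\begin{corollary}[Local minima in piecewise-affine networks]\label{cor:nonlinear}
In \cref{eq:F}, let $\varepsilon_l=u_l-\phi_l(u_{l-1})$ with piecewise-affine maps $\phi_l$. Suppose that $F$ has a local minimum over hidden activities and finite precisions. Suppose also that, at this point, each $\phi_l$ with $l\ge2$ is locally affine with linear part $W_l$, and that $W_{L:2}$ has full row rank. Then the condition number of these linear parts satisfies $\kappa\ge\max\{L,\kappa_*\}$.
\end{corollary}

This covers biases, leaky ReLU units and residual blocks. In a network that is deeper than its condition number, no optimisation method can find such a minimum, because none exists.

\subsection{Balanced networks}

Under A1, level $l$ corrects the fraction $(M_l)_{ii}/(K_w)_{ii}$ of the error on mode $i$. We say that it \emph{owns} a touched mode if this fraction exceeds $\tfrac12$. Let $N_{\mathrm{bal}}(\kappa)$ be the analogue of $N(\kappa)$ for networks satisfying A1.

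\begin{theorem}[Capacity under balance]\label{thm:balanced}
Assume A1.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Division of labour.) Every member of a semistable coalition owns a mode. If level $l$ owns mode $i$ and a higher level owns mode $i'$, then $s_i>s_{i'}$.
\item[(b)] (Capacity.) For every $\kappa\ge1$,
\[
\tfrac12\sqrt{\log_2\kappa}<N_{\mathrm{bal}}(\kappa)\le2+2\sqrt{\log_2\kappa}.
\]
The upper bound also holds for semistable coalitions. The lower bound is achieved with equal widths.
\end{enumerate}
\end{theorem}

A general network can keep $N$ levels active with a condition number close to $N$, whereas a balanced network needs $2^{\Theta(N^2)}$. Under balance all kernels are powers of one matrix. Among $N$ levels, neighbouring exponents differ on average by at most about $2/N$. To separate such neighbours, their modes must be of order $N$ apart in $\log s$, and there are $N-1$ gaps to fill.

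\section{Which levels survive, and the resulting interference}

\subsection{The widths determine the candidates}

Any level wins if its initial precision is low enough. The choice is far more restricted when learning starts from uniform precisions. Call level $l$ a \emph{corner} if $(l,\log n_l)$ is a vertex of the lower convex hull of the points $(j,\log n_j)$, $1\le j\le L$. Levels $1$ and $L$ are always corners.

\begin{theorem}[Candidate levels]\label{thm:hull}
Assume A1 with $k\ge2$, and let the initial precisions be equal.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Only corners survive.) If $e$ touches at least two modes, the limiting coalition consists of corners.
\item[(b)] (Every corner can win.) Each corner is the sole survivor for a nonempty open set of spectra and errors.
\end{enumerate}
\end{theorem}

If the widths are equal, geometric or more generally log-concave, no intermediate level survives a multi-mode error. This remains true when the target was generated by perturbing exactly that level. Only a bottleneck in the log-width profile makes an intermediate level eligible.

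\subsection{Three fates of a new cue}

In the terminology of \citet{bindra2026}, an item is of \emph{type B} if $0\ne x\perp\spn V$ and $e\in\spn U$. The \emph{raw-error} weight update is $\Delta W_l=\eta\,\varepsilon_lu_{l-1}\T$.

\begin{corollary}[Outcomes for a type-B item]\label{cor:fates}
Assume A1, equal widths, uniform initial precisions and old inputs $x_o$ that span $\spn V$. Let a type-B item touch at least two modes. Apply one raw-error update with $\eta=1/\norm x^2$ at the limiting equilibrium. Exactly one of the following occurs.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Bottom.) $C=\{1\}$. The item is fitted, and no old output changes.
\item[(b)] (Top.) $C=\{L\}$. No weight changes.
\item[(c)] (Split.) $C=\{1,L\}$. The output for $x_o$ changes by
\[
\eta\,w_1w_L\,\big(\xi\T US^{(3L-4)/L}V\T x_o\big)\,\xi ,
\]
which is nonzero for at least one old input.
\end{enumerate}
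\end{corollary}

The first two outcomes already appear in the single-mode analysis of \citet{bindra2026}. The third is the only one that disturbs old memories, and it can be stable only if $\kappa>\kappa_*$. The next result shows that it does arise from a uniform start. It also shows that the initial shares need not identify the winner.

\begin{proposition}[Two failures of the initial-leader rule]\label{prop:examples}
Consider balanced equal-width networks with uniform initial precisions.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (No winner.) Let $s_1s_k=1$, $\kappa>\kappa_*$ and $e=(\sqrt\kappa,0,\dots,0,1)\T$. The limiting coalition is $\{1,L\}$, and it remains so for all nearby spectra and errors.
\item[(b)] (The leader loses.) For $L=3$ there is an open set of spectra and errors, with $\kappa<\kappa_*$, on which level $1$ has the strictly largest initial share and level $3$ is the sole survivor.
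\end{enumerate}
\end{proposition}

For instance, $L=4$, $s_1=4$ and $s_k=\tfrac14$ give $\kappa=8$. In the limit of (a), the bottom level corrects $8/9$ of the error on the strongest mode, and the top level corrects $8/9$ of the error on the weakest. The simulations of \citet{bindra2026} used $L=4$ and singular values drawn from $[0.2,4]$. Splits therefore occupy an open part of the range they sampled.

\section{Discussion}

We asked how many levels can share an error when precisions are learned. Sharing requires specialisation, and the condition number limits how much specialisation is possible. This gives an exact threshold for two levels and a capacity law for many.

\subsection{Relation to prior and recent work}

The closest result is the learned-precision theorem of \citet{bindra2026}. The model, the equilibrium formula and the single-mode recursion are theirs. Our results remove the common-eigenvector hypothesis for reachable errors and show where the winner-take-all conclusion stops holding. In a different model, built from hierarchical Gaussian filters, \citet{baskakovs2026} observed that learned precisions drift apart across layers. Our theorems do not cover that model.

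For $L=2$, the map $T$ is the iteration of \citet{bazan2008} for the parameter rule of \citet{reginska1996}. In that case our stability test is the familiar requirement that the L-curve be locally convex; see \citet{kindermann2019} for its curvature. \citet{ito2011} studied balancing rules with several penalties. The map is also a block version of the FOCUSS algorithm, for which quadratic decay of the losing terms is classical \citep{gorodnitsky1997}. The usual sparsity argument bounds the number of survivors by the dimension of the data. The bounds in \cref{thm:capacity,thm:balanced} do not involve that dimension.

For commuting kernels, SI \cref{lem:overlap} follows from the contraction theorem of \citet{birkhoff1957} and \citet{hopf1963}. The same constant appears in local differential privacy \citep{asoodeh2022}, and \citet{reeb2011} develop related contraction bounds for positive semidefinite matrices. We give a direct proof for noncommuting kernels. The convergence proof uses a theorem of \citet{absil2005}, and the treatment of unstable limits follows the strategy of \citet{lee2016}. The language of exclusion and coexistence is borrowed from ecology \citep{macarthur1967}.

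\subsection{Implications and testable hypotheses}

The theory suggests two hypotheses for nonlinear learners that estimate precisions from their equilibrium errors.
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt]
\item[H1] \textbf{Good conditioning concentrates plasticity.} Bringing the Jacobians between levels closer to isometries should reduce the number of levels that retain error (\cref{thm:threshold,thm:capacity}).
\item[H2] \textbf{Shared errors are sorted by strength.} When several levels of a nearly balanced network stay plastic, lower levels should correct strongly learned features and upper levels weakly learned ones (\cref{thm:balanced}).
\end{enumerate}

\subsection{Limitations}

The weights are frozen while precisions are learned. Each level has one scalar precision, estimated without a hyperprior and without the posterior covariance of the activities; either addition changes the map $T$. A0 excludes error components that some levels cannot reach. The capacities are extremal values and do not describe a typical network. We leave open the dynamics at exactly $\kappa=\kappa_*$, the lower-order term of $N(\kappa)$, and the constant in $N_{\mathrm{bal}}(\kappa)$. We report no experiments.

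\subsection{Conclusion}

Learned precision generically selects one level in a well-conditioned hierarchy. Beyond $\kappa=3+2\sqrt2$ it can sustain a coalition, of up to about $\kappa$ levels in general and of order $\sqrt{\log\kappa}$ under balance. Whether it protects old memories therefore depends on the spread of the learned spectrum as well as on the novelty of the item.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\LARGE\textbf{Supplementary Information}}\end{center}

\section{Proofs of the main results}

Throughout, A0 is in force. The cross-ratios in \cref{eq:kappa} are unchanged when $K_l$ is replaced by $M_l$ for levels in the support of $w$.

\subsection{Lemmas}

\begin{lemma}[Derivatives]\label{lem:deriv}
On the support of $w$, in the coordinates $v_l=\log w_l$, the Jacobian of $(E_l)$ is $D-2Q$ and the Jacobian of $(\log T_l)$ is $2(I-D^{-1}Q)$.
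\end{lemma}
\begin{proof}
We have $\partial\xi/\partial v_j=-K_w^{-1}M_j\xi$, so $\partial E_l/\partial v_j=\delta_{lj}E_l-2Q_{lj}$. Also $\log T_l=v_l+\log E_l-\log n_l$.
\end{proof}

The matrix $D^{-1}Q$ is self-adjoint and positive semidefinite for the inner product defined by $D$, and it fixes $\one$. We call its eigenvalues on the $D$-orthogonal complement of $\one$ \emph{nontrivial}.

\begin{lemma}[Overlap inequality]\label{lem:overlap}
For every nonzero $w\ge0$, each nontrivial eigenvalue $\lambda$ satisfies $0\le\lambda\le(\kappa-1)^2/(\kappa+1)^2$.
\end{lemma}
\begin{proof}
Let $Qc=\lambda Dc$ with $\lambda>0$, $c\ne0$ and $\sum_lE_lc_l=0$. Put $\zeta:=\lambda^{-1}K_w^{-1}\sum_jc_jM_j\xi$. Then
\[
\xi\T M_l\zeta=E_lc_l,\qquad \zeta\T K_w\zeta=\lambda^{-1}\sum_lE_lc_l^2 .
\]
Since $c$ is not constant, $\xi$ and $\zeta$ are linearly independent. The Gram matrix of $(\xi,\zeta)$ for the form $M_l/E_l$ is therefore
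\[
G_l=\begin{pmatrix}1&c_l\\ c_l&c_l^2+d_l^2\end{pmatrix}\quad\text{for some }d_l>0 .
\]
Set $X:=\sum_lE_lc_l^2$ and $Z:=\sum_lE_ld_l^2$. Summing $\zeta\T M_l\zeta$ over $l$ gives $X+Z=X/\lambda$, that is, $\lambda=X/(X+Z)$.

By \cref{eq:kappa}, the two eigenvalues of $G_j^{-1}G_l$ have ratio at most $\kappa^2$. Hence
\[
\frac{(c_l-c_j)^2+d_l^2+d_j^2}{d_ld_j}=\frac{\tr(G_j^{-1}G_l)}{\sqrt{\det(G_j^{-1}G_l)}}\le\kappa+\frac1\kappa .
\]
With $\rho:=(\kappa-1)/(2\sqrt\kappa)$, it follows that
\[
(c_l-c_j)^2\le4\rho^2d_ld_j\le\rho^2(d_l+d_j)^2 .
\]
The intervals $[c_l-\rho d_l,\,c_l+\rho d_l]$ thus meet pairwise, so they have a common point $m$. Because $\sum_lE_lc_l=0$,
\[
X\le\sum_lE_l(c_l-m)^2\le\rho^2Z .
\]
Therefore $\lambda\le\rho^2/(1+\rho^2)=(\kappa-1)^2/(\kappa+1)^2$.
\end{proof}

\begin{lemma}[Majority directions]\label{lem:majority}
Let a semistable fixed point have coalition $C$, and put $n_C:=\sum_{l\in C}n_l$. For each $l\in C$ there is a nonzero $\zeta_l\in\spn\{K_w^{-1}M_j\xi:j\in C\}$ such that
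\[
\sum_{j\in C\setminus\{l\}}\zeta_l\T M_j\zeta_l\le\Big(1-\frac{n_l}{n_C}\Big)\,\zeta_l\T M_l\zeta_l .
\]
\end{lemma}
\begin{proof}
Here $D=\diag(n_l)$. The matrix $D^{-1/2}QD^{-1/2}$ fixes the unit vector $D^{1/2}\one/\sqrt{n_C}$, and its other eigenvalues are at least $\tfrac12$. Hence $Q^{-1}\preceq2D^{-1}-\one\one\T/n_C$. Put $\zeta_l:=K_w^{-1}\sum_j(Q^{-1})_{jl}M_j\xi$. Then
\[
\xi\T M_l\zeta_l=1,\qquad \zeta_l\T K_w\zeta_l=(Q^{-1})_{ll}\le\frac1{n_l}\Big(2-\frac{n_l}{n_C}\Big).
\]
The first identity and the Cauchy--Schwarz inequality for $M_l$ give $1/n_l\le\zeta_l\T M_l\zeta_l$. Substitute this into the second bound and subtract $\zeta_l\T M_l\zeta_l$ from both sides.
\end{proof}

\subsection{Convergence and the threshold}

We use the following case of \citet[Theorem~3.2]{absil2005}. Let $H:\R^m\to\R$ be real analytic, and let $(z_t)$ be a bounded sequence along which $H$ strictly decreases. If there is $c>0$ such that, for all $t$,
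\begin{equation}\label{eq:descent}
H(z_t)-H(z_{t+1})\ge c\,\norm{\nabla H(z_t)}\,\norm{z_{t+1}-z_t},
\end{equation}
then $(z_t)$ converges.

\begin{proof}[Proof of \cref{thm:limit}]
(a) By homogeneity, the iterates with $t\ge1$ lie in the image under $T$ of the closed unit simplex. This image is compact, and it omits $0$ because every $g_l$ is positive. On it, $T_l(w)\le Bw_l^2$ for some constant $B$.

Let $C$ be the set of levels with $Bw_l^{(t)}>\tfrac12$ for all $t\ge1$. For each other level there is a time $t_0$ after which $Bw_l^{(t)}\le2^{-2^{t-t_0}}$. Its energy $w_lg_l$ and its share vanish at the same rate. The set $C$ is nonempty because the orbit stays away from $0$. It remains to show that the bounded sequence $v^{(t)}:=(\log w_l^{(t)})_{l\in C}$ converges.

For $v\in\R^C$, define the analytic function
\begin{equation}\label{eq:Phi}
\Phi(v):=e\T\Big(\sum_{l\in C}\exp(v_l)K_l\Big)^{-1}e+\sum_{l\in C}n_lv_l
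=\min_\varepsilon\sum_{l\in C}\big(\exp(-v_l)\norm{\varepsilon_l}^2+n_lv_l\big),
\end{equation}
where the minimum is subject to $\sum_{l\in C}W_{L:l+1}\varepsilon_l=e$. Let $r_l(v)$ be $E_l/n_l$, evaluated with zero variances outside $C$, and let $d(v):=(\log r_l(v))_{l\in C}$. Then $\partial_l\Phi=n_l(1-r_l)$. Using the minimiser at $v$ as a competitor at $v+d(v)$ gives
\[
\Phi(v+d(v))\le\Phi(v)-\sum_{l\in C}n_l(r_l-1-\log r_l).
\]
On bounded sets, the last sum is at least $c\norm{d(v)}^2$ for some $c>0$, and $\norm{\nabla\Phi}=O(\norm{d(v)})$.

The variances outside $C$ are $O(4^{-t})$. So, with $d^{(t)}:=d(v^{(t)})$, the true orbit satisfies $v^{(t+1)}=v^{(t)}+d^{(t)}+O(4^{-t})$. For some $b>0$ we obtain
\[
\Phi(v^{(t+1)})\le\Phi(v^{(t)})-c\norm{d^{(t)}}^2+b\,4^{-t}.
\]
Set $H(v,\tau):=\Phi(v)+2b\tau^2$ and $z_t:=(v^{(t)},2^{-t})$. Then
\[
H(z_t)-H(z_{t+1})\ge c\norm{d^{(t)}}^2+\tfrac b2\,4^{-t},
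\]
while $\norm{\nabla H(z_t)}$ and $\norm{z_{t+1}-z_t}$ are both $O(\norm{d^{(t)}}+2^{-t})$. Thus \cref{eq:descent} holds and the orbit converges. By continuity the limit is a fixed point, with $E_l=n_l$ on $C$.

(b) Let $J$ be the Jacobian of $T$ at a fixed point $w^*$ with coalition $C$. Its rows outside $C$ vanish, because $T_l$ contains the factor $w_l^2$. By \cref{lem:deriv}, its $C\times C$ block is similar to $2(I-D^{-1}Q)$. Its eigenvalues are therefore zeros and the numbers $2(1-\lambda)$ with $\lambda$ nontrivial. By \cref{lem:overlap} these numbers lie in $(0,2]$.

If $w^*$ is stable, they all lie below $1$. In a suitable norm, $T$ is then a strict contraction of a small closed ball about $w^*$ into its interior, and the coordinates in $C$ are positive on this ball. These properties survive small changes of $e$ and of the kernels. An orbit converging to $w^*$ enters the interior in finitely many steps, and so do nearby perturbed orbits. The subspace $\{w:w_l=0\text{ for }l\notin C\}$ is invariant and contains the centre of the ball, so it contains the perturbed fixed point. That point is stable by continuity.

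(c) Consider the normalised map $\bar T:=T/\sum_lT_l$ on the hyperplane $\sum_lw_l=1$, near the closed simplex. On the open simplex, use log-variances modulo constants as coordinates. By \cref{lem:deriv,lem:overlap}, the derivative of $\bar T$ there has the positive eigenvalues $2(1-\lambda)$. So $\bar T$ is a local diffeomorphism of the open simplex, and preimages of null sets in it are null.

Let $w^*$ be a fixed point that is not semistable. The derivative $\bar J$ of $\bar T$ at the normalised point is similar to the map induced by $J$ on $\R^L/\spn w^*$, where $Jw^*=0$. Its eigenvalues are thus nonnegative, and at least one exceeds $1$. Split the tangent space as $X_+\oplus X_0$ according to whether the eigenvalues exceed $1$. Choose $\delta>0$ and norms such that
\[
\norm{\bar Ja}\ge(1+3\delta)\norm a\ \text{ on }X_+,\qquad \norm{\bar Jb}\le(1+\delta)\norm b\ \text{ on }X_0,
\]
and give the sum the maximum norm. Take an open ball about the fixed point on which $\bar T-\bar J$ is $\delta$-Lipschitz.

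Suppose that two distinct points of the ball differ by $(a,b)$ with $\norm a\ge\norm b$. Their images differ by $(a',b')$ with $\norm{a'}\ge(1+2\delta)\norm a\ge\norm{b'}$. By induction, their orbits cannot both remain in the ball. The points whose orbits do remain in it therefore form a Lipschitz graph over a subset of $X_0$, which is a null set.

Countably many such balls cover all the normalised fixed points that are not semistable. An orbit converging to one of these points eventually lies in one of the corresponding null sets. Its starting point thus belongs to a countable union of iterated preimages of null sets.
\end{proof}

\begin{proof}[Proof of \cref{thm:threshold}]
(a) A semistable coalition of two or more levels has a nontrivial eigenvalue $\lambda\ge\tfrac12$. By \cref{lem:overlap}, $(\kappa-1)/(\kappa+1)\ge1/\sqrt2$, which is equivalent to $\kappa\ge\kappa_*$. The statement about orbits follows from \cref{thm:limit}.

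(b) Let $l,j$ be the two levels, and set all other variances to zero. Choose $w_l/w_j$ so that the extreme eigenvalues of $M_j^{-1}M_l$ are $\kappa$ and $1/\kappa$. Corresponding eigenvectors $a$ and $b$ are orthogonal for both forms. Normalise them by $a\T M_ja=b\T M_lb=1$, so that $a\T M_la=b\T M_jb=\kappa$.

Take $e:=K_w(a+b)$, so that $\xi=a+b$. Then $K_w^{-1}M_l\xi=(\kappa a+b)/(\kappa+1)$ and $K_w^{-1}M_j\xi=(a+\kappa b)/(\kappa+1)$. Hence
\begin{equation}\label{eq:pair}
E_l=E_j=\kappa+1,\qquad D^{-1}Q=\frac1{(\kappa+1)^2}\begin{pmatrix}\kappa^2+1&2\kappa\\2\kappa&\kappa^2+1\end{pmatrix}.
\end{equation}
Rescaling $w$ makes both energies equal to $n_l=n_j$ without changing $D^{-1}Q$. This gives a fixed point whose nontrivial eigenvalue is $(\kappa-1)^2/(\kappa+1)^2>\tfrac12$. Now apply \cref{thm:limit}b.
\end{proof}

\subsection{Coexistence capacity}

\begin{proof}[Proof of \cref{thm:capacity}]
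\emph{Upper bound.} Let a semistable coalition have $N\ge2$ members. With the vectors of \cref{lem:majority}, put $m_{lj}:=\zeta_l\T M_j\zeta_l/\zeta_l\T M_l\zeta_l$. By \cref{eq:kappa}, $m_{lj}m_{jl}\ge\kappa^{-2}$, so $m_{lj}+m_{jl}\ge2/\kappa$. Summing over pairs,
\[
\frac{N(N-1)}\kappa\le\sum_{l\in C}\sum_{j\in C\setminus\{l\}}m_{lj}\le\sum_{l\in C}\Big(1-\frac{n_l}{n_C}\Big)=N-1 .
\]

\emph{Lower bound.} Fix $N\ge2$ and $a,c>0$. Let $b_1,\dots,b_N$ be the standard basis of $\R^N$, let $P:=I-\one\one\T/N$, and define the positive definite matrices
\[
A_l:=b_lb_l\T+aP+c\,Pb_lb_l\T P .
\]
They satisfy $A_l\one=b_l$ and $\sum_lA_l=I+(Na+c)P$. Regard them for the moment as kernels, with $w=\one$, $e=\sqrt N\,\one$ and all widths equal to $N$. Then $\xi=e$, $E_l=N$ and $D^{-1}Q=(\sum_lA_l)^{-1}$. So $w=\one$ is a fixed point, and it is stable if $Na+c<1$.

To obtain a network, take $L=N$, $K_l:=A_N^{-1/2}A_lA_N^{-1/2}$, $W_1:=I$ and $W_l:=K_l^{-1/2}K_{l-1}^{1/2}$ for $l\ge2$. Then $W_{L:l+1}=K_l^{1/2}$, as required. Replace $e$ by $A_N^{-1/2}e$. This congruence leaves the energies, $Q$ and the condition number unchanged.

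It remains to bound the condition number. For $z\in\R^N$ and $d:=Pz$, we have $z\T A_lz=z_l^2+a\norm d^2+cd_l^2$. Since $z_l=z_j-d_j+d_l$, the Cauchy--Schwarz inequality gives
\[
z_l^2\le\Big(1+\frac1c+\frac1a\Big)\big(z_j^2+cd_j^2+ad_l^2\big)\le\Big(1+\frac1c+\frac1a\Big)z\T A_jz .
\]
Also $a\norm d^2+cd_l^2\le(1+c/a)\,z\T A_jz$. Hence $A_l\preceq\Gamma A_j$ for all $l,j$, where $\Gamma:=2+1/c+(1+c)/a$. The condition number is therefore at most $\Gamma$.

Take $c=1/(1+\sqrt{2N})$ and let $a$ increase to $(1-c)/N$. Then $\Gamma$ decreases to $N+3+2\sqrt{2N}$. Consequently
\[
N(\kappa)\ge N\quad\text{whenever}\quad\kappa>1+(\sqrt N+\sqrt2)^2 .
\]
If $\kappa-\sqrt{8\kappa}<1$, a single level proves the claimed bound. Otherwise $\kappa>8$, and we take for $N$ the largest integer strictly below $(\sqrt{\kappa-1}-\sqrt2)^2$. It satisfies $N\ge\kappa-\sqrt{8(\kappa-1)}>\kappa-\sqrt{8\kappa}\ge1$.
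\end{proof}

\begin{proof}[Proof of \cref{cor:nonlinear}]
Near the minimum, $F$ agrees with the free energy of an affine network. The errors of that network range over the solutions of $\sum_lW_{L:l+1}\varepsilon_l=e$ for a fixed vector $e$. By convexity in the activities, the errors at the minimum are those of \cref{eq:equil}. Stationarity in the precisions gives $E_l=n_l$ for all $l$, and in particular $e\ne0$.

The equilibrium depends continuously on $w$. So the function $\Phi$ of \cref{eq:Phi}, with $C=\{1,\dots,L\}$, has a local minimum at this point. Its Hessian is $2Q-D$ by \cref{lem:deriv}. All $L$ levels therefore form a semistable coalition, and \cref{thm:threshold,thm:capacity} apply.
\end{proof}

\begin{proof}[Proof of \cref{thm:balanced}]
Write $p_l:=2(L-l)/L$ and $M_l(i):=w_ls_i^{p_l}$.

(a) All kernels are diagonal, so the vector $\zeta_l$ of \cref{lem:majority} is supported on touched modes. That lemma gives $\sum_i(\zeta_l)_i^2\big(M_l(i)-\sum_{j\ne l}M_j(i)\big)>0$. Some term is positive, and level $l$ owns the corresponding mode. For $l<j$, the ratio $M_l(i)/M_j(i)$ increases with $s_i$. It exceeds $1$ on modes owned by $l$ and is below $1$ on modes owned by $j$.

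(b) \emph{Upper bound.} Relabel the members of the coalition as $a=1,\dots,N$ in order of increasing exponent $p_a$. Let member $a$ own mode $i_a$, and put $\tau_a:=\log s_{i_a}$. By (a), $\tau_a$ increases with $a$. Where they are defined, set
\[
\alpha_a:=\frac{M_{a+1}(i_a)}{M_a(i_a)},\qquad \beta_a:=\frac{M_{a-1}(i_a)}{M_a(i_a)} .
\]
Ownership gives $\alpha_a,\beta_a<1$. For $1<a<N$ it also gives $\alpha_a+\beta_a<1$, and hence $\alpha_a\beta_a<\tfrac14$. The variances cancel in the product $\alpha_a\beta_{a+1}$, leaving
\[
h_a:=-\log(\alpha_a\beta_{a+1})=(p_{a+1}-p_a)(\tau_{a+1}-\tau_a)>0 .
\]
Thus $h_{a-1}+h_a>\log4$, and so $\sqrt{h_{a-1}}+\sqrt{h_a}>\sqrt{\log4}$. The $N-1$ numbers $h_a$ contain at least $(N-2)/2$ disjoint consecutive pairs. By the Cauchy--Schwarz inequality,
\[
\frac{N-2}2\sqrt{\log4}\le\sum_{a=1}^{N-1}\sqrt{h_a}\le\sqrt{(p_N-p_1)(\tau_N-\tau_1)}\le\sqrt{2\log\kappa}.
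\]
This is $N\le2+2\sqrt{\log_2\kappa}$.

\emph{Lower bound.} Fix $N\ge2$, and let $G_{li}:=16^{-(l-i)^2}$ for $1\le l,i\le N$. The off-diagonal entries of each row sum to less than $\delta:=0.13$, so $G\succeq(1-\delta)I$.

Choose $d>0$ such that the symmetric matrix $\Theta_{li}:=d_lG_{li}d_i$ has unit row sums \citep{sinkhorn1964}. The minimiser of $\tfrac12d\T Gd-\sum_l\log d_l$ has this property. The row sums give first $d_l\le1$ and then $d_l^2\ge1-\delta$. Therefore $\Theta\succeq(1-\delta)^2I\succ\tfrac34I$.

Take $L=k=N$, all widths equal to $N$, $s_i:=16^{-Ni}$ and $w_l:=d_l16^{-l^2}$. For fixed $i$, $M_l(i)$ is proportional to $d_l16^{-l^2+2li}$, and hence to $\Theta_{li}$. So $M_l(i)/(K_w)_{ii}=\Theta_{li}$. With $e_i^2:=N(K_w)_{ii}$ we get $E_l=N$ and $D^{-1}Q=\Theta^2\succ\tfrac9{16}I$.

All $N$ levels thus form a stable coalition, at condition number $16^{(N-1)^2}$. It follows that $N_{\mathrm{bal}}(\kappa)\ge1+\lfloor\tfrac12\sqrt{\log_2\kappa}\rfloor$.
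\end{proof}

\subsection{Survivors and interference}

\begin{proof}[Proof of \cref{thm:hull}]
(a) If $l$ is not a corner, there are levels $a<l<b$ and $\theta\in(0,1)$ with $l=\theta a+(1-\theta)b$ and $n_l\ge n_a^\theta n_b^{1-\theta}$. We have $g_l=\sum_i\xi_i^2s_i^{2(L-l)/L}$, and $\xi_i\ne0$ for at least two distinct singular values. H\"older's inequality is therefore strict: $g_l<g_a^\theta g_b^{1-\theta}$. By homogeneity and compactness of the simplex, the ratio of the two sides is at most some $\gamma<1$ for all $w$.

By \cref{eq:T}, the quantity $\mu:=w_l/(w_a^\theta w_b^{1-\theta})$ obeys $\mu_{t+1}\le\gamma\mu_t^2$. Since $\mu_0=1$,
\begin{equation}\label{eq:mu}
\mu_t\le\gamma^{2^t-1}.
\end{equation}
The orbit is bounded, so $w_l^{(t)}\to0$.

(b) If $l$ is a corner, there is $\beta\in\R$ such that $\beta j-\log n_j$ has its unique maximum at $j=l$. Choose a spectrum with $s_1^{-2/L}=\exp\beta$, and let $e$ touch only mode $1$. By \cref{eq:T}, each round squares the numbers $w_js_1^{2(L-j)/L}/n_j$, up to a common factor. This is the single-mode recursion of \citet{bindra2026}. Initially the largest of these numbers is the one with $j=l$, so the limiting coalition is $\{l\}$. It is stable, and \cref{thm:limit}b gives an open set of spectra and errors.
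\end{proof}

\begin{proof}[Proof of \cref{cor:fates}]
By \cref{thm:hull}, $C$ is a nonempty subset of $\{1,L\}$, so only $W_1$ and $W_L$ can change. The update of $W_1$ annihilates every old input, and $W_1x=0$.

If $C=\{1\}$, then $\varepsilon_L=0$ and $W_{L:2}\varepsilon_1=e$, which gives (a). If $C=\{L\}$, then $\varepsilon_1=0$ and $u_{L-1}=W_{L-1:1}x=0$, which gives (b).

If $C=\{1,L\}$, an old output changes by exactly $\eta\,\varepsilon_Lu_{L-1}\T W_{L-1:1}x_o$. Here
\[
\varepsilon_L=w_L\xi,\qquad u_{L-1}=W_{L-1:2}\varepsilon_1=w_1R_LS^{(2L-3)/L}U\T\xi,\qquad W_{L-1:1}=R_LS^{(L-1)/L}V\T .
\]
This gives the formula in (c). It cannot vanish for all old inputs, because $U\T\xi\ne0$ and the vectors $V\T x_o$ span $\R^k$.
\end{proof}

\begin{proof}[Proof of \cref{prop:examples}]
(a) Put $q_l:=\kappa^{(L-l)/(L-1)}$. The kernel $K_l$ equals $q_l$ on mode $1$ and $q_{L+1-l}/\kappa$ on mode $k$. If $w_l=w_{L+1-l}$ for all $l$, then
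\[
g_l=\frac{\kappa\,(q_l+q_{L+1-l})}{(\sum_jw_jq_j)^2},
\]
so $T$ preserves this symmetry. Hence $w_1=w_L$ along the orbit, and \cref{thm:hull} forces $C=\{1,L\}$.

Up to scale, the limit has $M_1=\diag(\kappa,1/\kappa)$, $M_L=I$ and $\xi=(1,\sqrt\kappa)\T$ on the two touched modes. This is the configuration of \cref{eq:pair}, so it is stable. \Cref{thm:limit}b completes the proof.

(b) Take two modes with $z_i:=s_i^{2/3}$ equal to $z_1=\tfrac32$ and $z_2=\tfrac34$, so that $\kappa=2$. Write $w\propto(r^2,\mu r,1)$. Then $E_1-E_3$ has the sign of
\[
\Psi(r,\mu):=e_1^2\varphi_\mu(rz_1)+e_2^2\varphi_\mu(rz_2),\qquad \varphi_\mu(z):=\frac{z^2-1}{(z^2+\mu z+1)^2}.
\]
At $r=\mu=1$ the first term is positive and the second negative. Choose $e_1,e_2>0$ so that $\Psi(1,1)=0$.

For $0\le\mu<1$ and $z\ne1$, the ratio $\varphi_\mu(z)/\varphi_1(z)=\big((z+z^{-1}+1)/(z+z^{-1}+\mu)\big)^2$ decreases with $z+z^{-1}$. It is thus larger at $z_2$ than at $z_1$, and $\Psi(1,\mu)<0$. Moreover, $\varphi_\mu'(z)$ has the sign of $3z-z^3+\mu$, which is positive for $0<z\le\tfrac32$. So $E_1<E_3$ whenever $0<r\le1$ and $0\le\mu<1$.

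The first round leaves $r=1$, and $\mu_t<1$ for all $t\ge1$ by \cref{eq:mu}. Each round multiplies $r^2$ by $E_1/E_3$, so $r\le1$ throughout. The limiting coalition therefore contains level $3$ and omits level $2$. It cannot contain level $1$, since that would require $E_1=E_3$ at a point with $0<r\le1$ and $\mu=0$. Thus $C=\{3\}$.

Initially $E_2<E_1=E_3$, by the strict H\"older inequality above. Increasing $e_1$ slightly makes level $1$ the strict initial leader. By \cref{thm:limit}b, the limiting coalition is still $\{3\}$, and both properties hold on an open set.
\end{proof}

\end{document}
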